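# Sharp Oracle Bounds in Wasserstein Distance for Bandwidth Selection with Gaussian Functional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tinio, Alaya and Bouzebda bound the Wasserstein error of the Nadaraya–Watson (NW) conditional distribution estimator for locally stationary functional time series, and choose its bandwidth by least-squares cross-validation. We determine how close a data-driven bandwidth can come to the best one on a grid of polynomial size. The loss is the leave-one-out $W_r$ error averaged over the design, $1\le r\le2$. Guarantees are required in probability, uniformly over bounded Lipschitz regression functions. For Gaussian noise and independent Gaussian curves with polynomially decaying eigenvalues, the optimal oracle factor is an explicit operator norm $\mathfrak c_r$. It satisfies $\mathfrak c_1=3$ and $2^{2/r-1}\le\mathfrak c_r\le3^{2/r-1}$, so it equals one only for $r=2$. For $r<2$, cross-validation attains no finite factor. Both lower bounds hold because the NW bandwidth path can be made to visit any prescribed finite list of biases, with no essentially better estimate in between. The upper bound holds for all locally stationary covariates in a separable space and unknown sub-Gaussian noise, assumed to have a continuous positive density if $r>1$.

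## 1 Introduction

Kernel smoothing is a standard way to predict a scalar response from a curve. Its accuracy depends on small ball probabilities, and for Gaussian curves the optimal pointwise rates are slower than any power of the sample size [12]. Tinio, Alaya and Bouzebda [16] study the NW estimator of the whole conditional law for locally stationary functional time series (LSFTS). Their Wasserstein bounds concern a deterministic bandwidth. To implement the estimator, they select the bandwidth by leave-one-out cross-validation for the conditional mean [16, Section 3.3].

For quadratic loss, this rule is asymptotically as good as the best bandwidth [8, 14]. For conditional distribution functions with a functional covariate, Chagny and Roche [5] construct a bandwidth that adapts to the minimax rate, again under quadratic loss. The natural completion of [16] would be an optimality theorem in Wasserstein distance, for cross-validation or some other selector.

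The closest results concern $L_1$ loss. Building on Yatracos [17], Devroye and Lugosi [6] select a bandwidth for density estimation that is within a factor 3 of the best, and [10] adapts the method to regression. The factor 3 cannot be improved for arbitrary lists of candidate distributions [1, 2], but the lists in those lower bounds are designed for the purpose. Location-dependent bandwidths admit no finite factor [7]. None of these lower bounds applies to the one-parameter family generated by a global bandwidth.

**Contributions.** We show that with Gaussian functional covariates this one-parameter family can imitate any finite list of bounded Lipschitz biases, for every standard choice of kernels. We deduce a lower bound $\mathfrak c_r>1$ on the uniform oracle factor in averaged $W_r$ loss for $1\le r<2$. In the same setting, cross-validation has no finite factor. We then construct a selector that attains every factor above $\mathfrak c_r$ for LSFTS with regular sub-Gaussian noise, without mixing or small ball conditions. To our knowledge, neither the optimality of 3 for a global bandwidth nor the constants for $1<r<2$ appear in the published literature.

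**Layout.** Section 2 defines the estimator, the loss and $\mathfrak c_r$. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

**Notation.** For a vector indexed by $t\le T$, put $\|v_t\|_{r,T}=(T^{-1}\sum_t|v_t|^r)^{1/r}$. Closed balls are denoted $B(x,\rho)$, and Lipschitz constants $\mathrm{Lip}(\cdot)$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $T$, and $C,c'$ denote positive constants that may change from line to line. "With high probability" means with probability tending to one. Throughout, $1\le r\le2$.

## 2 Background on NW estimation and oracle factors

### 2.1 Model and estimator

The covariates $X_t=X_{t,T}$ lie in a space $\mathscr H$ with a semi-metric $\mathsf D$, which satisfies the triangle inequality. As in [16],
$$Y_t=m^\star(t/T,X_t)+\varepsilon_t,\qquad t=1,\dots,T,$$
where the $\varepsilon_t$ are i.i.d. with centred law $Q$ and independent of the covariates. The function $m^\star$ belongs to
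$$\mathcal M=\{m:\ |m|\le1,\ |m(u,x)-m(u',x')|\le|u-u'|+\mathsf D(x,x')\}.$$
The conditional law $\pi_t^\star$ of $Y_t$ given $X_t$ is $Q$ shifted by $m_t=m^\star(t/T,X_t)$.

The leave-one-out NW estimator is $\hat\pi_{t,h}=\sum_a\omega_{ta}(h)\delta_{Y_a}$. The weights sum to one, $\omega_{tt}=0$, and
$$\omega_{ta}(h)\ \propto\ K_1\Big(\frac{t-a}{Th}\Big)K_2\Big(\frac{\mathsf D(X_t,X_a)}h\Big),\qquad a\ne t.$$
If all these products vanish, we call the window empty and set $\omega_{ta}=0$ and $\hat\pi_{t,h}=\delta_0$. We write $\hat m_{t,h}$ for the mean of $\hat\pi_{t,h}$.

### 2.2 Wasserstein loss

On the line, $W_r$ is the $L_r(0,1)$ distance between quantile functions, and $W_1$ is also the $L_1$ distance between distribution functions. For a grid $\mathcal G_T$ of bandwidths, define
$$\mathcal L_r(h)=\big\|W_r(\hat\pi_{t,h},\pi_t^\star)\big\|_{r,T},\qquad\mathcal L_r^*=\min_{h\in\mathcal G_T}\mathcal L_r(h).$$
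This is the Wasserstein counterpart of the average squared error that cross-validation targets. A *selector* is a possibly randomized function of the data with values in $\mathcal G_T$. The cross-validation selector $\hat h_{\rm CV}$, with unit weights, minimizes $T^{-1}\sum_t(Y_t-\hat m_{t,h})^2$.

### 2.3 The constant $\mathfrak c_r$

**Definition 1.** Let $\mathfrak c_r$ be the smallest $c$ such that
$$\sum_{l\in\mathbb Z/n}\mathbb E|Z_l-\beta_l|^r\le c^r\sum_{l\in\mathbb Z/n}\mathbb E|Z_l-\beta_{l+1}|^r\tag{1}$$
for all $n$, all real $\beta_l$, and all bounded centred random variables $Z_l$.

Putting $\zeta_l=Z_l-\beta_{l+1}$ shows that $\mathfrak c_r$ is the supremum over $n$ of the $L_r$ norm of the linear map
$$(\zeta_l)_l\longmapsto(\zeta_l-\mathbb E\zeta_l+\mathbb E\zeta_{l-1})_l.\tag{2}$$
This map keeps the fluctuations and shifts the means cyclically.

**Proposition 1.** *We have $\mathfrak c_1=3$, $\mathfrak c_2=1$, and $2^{2/r-1}\le\mathfrak c_r\le3^{2/r-1}$.*

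## 3 Bandwidth selection with Wasserstein loss

### 3.1 Assumptions

**Assumption 1 (Kernels and grid).** The kernels are nonnegative and bounded. $K_1$ has compact support and is bounded away from zero near the origin. $K_2$ vanishes outside $[0,1]$ and is bounded away from zero on $[0,v]$ for every $v<1$. The grid satisfies $\{1/T,2/T,\dots,1\}\subset\mathcal G_T\subset(0,1]$, and its cardinality is at most polynomial in $T$.

**Assumption 2 (Local stationarity).** $\mathscr H$ is separable. For each $u\in[0,1]$ there is a strictly stationary process $X_t(u)$ with
$$\mathsf D(X_{t,T},X_t(u))\le(|t/T-u|+1/T)\,U_{t,T}(u).$$
The variables $U_{t,T}(u)$ have a uniformly bounded moment of some positive order.

**Assumption 3 (Noise).** $Q$ is sub-Gaussian. If $r>1$, it has a continuous, everywhere positive density.

**Assumption 4 (Gaussian curves).** $\mathscr H$ is a Hilbert space with its norm distance and an orthonormal basis $(\varphi_i)_{i\ge1}$. The $X_t$ are i.i.d. with the law $\mu$ of $\sum_i\sqrt{\lambda_i}\,\xi_i\varphi_i$. Here the $\xi_i$ are independent standard normal and $\lambda_i\asymp i^{-\alpha}$ for some $\alpha>1$. The noise is $\mathcal N(0,1)$.

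Assumption 1 covers the kernels of [16] for which $K_1\ge0$ and $K_1(0)>0$. Assumption 4 implies Assumptions 2 and 3 and is used only for the lower bounds. It covers Brownian motion, the Ornstein–Uhlenbeck process and fractional Brownian motion [3] in $L_2[0,1]$. These processes are among the examples of [16], which considers them in the supremum norm. In either norm they fail the uniformity over all centres in the small ball assumption of [16], and we do not claim the lower bounds under that uniform condition.

### 3.2 Lower bounds

The first result concerns the path $h\mapsto\hat\pi_{t,h}$.

**Theorem 1.** *Suppose Assumptions 1 and 4 hold. Let $\eta=(\log T)^{-\kappa}$ with $\kappa\ge4\alpha+5$. Let $f_1,\dots,f_n$ be bounded Lipschitz functions on $\mathscr H$, and let $\delta\in(0,1)$. Then there exist*

- *a Borel set $E$ with $\mu(E)\le\delta$,*
- *functions $m_T^\circ$ on $\mathscr H$ whose supremum norms and Lipschitz constants tend to zero,*
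- *bandwidths $h_1,\dots,h_n\in\mathcal G_T$ of order $(\log T)^{-(\alpha-1)/2}$,*

*with the following property. Write $\mathsf N_t(f)=\mathcal N(m_T^\circ(X_t)+\eta f(X_t),1)$. If $m^\star=m_T^\circ$ and $T$ is large, then with probability at least $1-\delta$:*

*(a) $\|W_r(\hat\pi_{t,h_j},\mathsf N_t(f_j))\|_{r,T}\le\delta\eta$ for every $j$;*

*(b) every $h\in\mathcal G_T$ satisfies either $\|W_1(\hat\pi_{t,h},\mathsf N_t(0))\|_{1,T}\ge\eta/\delta$, or*
$$\big\|\mathbf 1_{X_t\notin E}\,W_r(\hat\pi_{t,h},\mathsf N_t(f_j))\big\|_{r,T}\le\delta\eta\quad\text{for some }j.$$

Thus bandwidth $h_j$ has the prescribed bias $\eta f_j$. Every other bandwidth is either poor or reproduces one of these biases outside a small set.

The reason is that the neighbours of a typical Gaussian curve are atypical. They have too little energy in a frequency band determined by $h$. The values of $m^\star$ on a sequence of very small sets therefore control what the estimator sees at successive bandwidths. The proof is in Appendix A.1.

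Small sets that dominate small Gaussian balls go back to Preiss [13]. The preprint [18] constructs such sets under a spectral condition, using the Gaussian-weighted averages that we also use. We need exponential bounds at every small radius, and prove them in Proposition 3.

**Theorem 2.** *Suppose Assumptions 1 and 4 hold, let $1\le r<2$, and put $\kappa_r=4\alpha+6+5/(2-r)$. For every $c<\mathfrak c_r$,*
$$\liminf_{T\to\infty}\ \inf_{\hat h}\ \sup_{m^\star\in\mathcal M}\ \mathbb P\big[\mathcal L_r(\hat h)>c\,\mathcal L_r^*+(\log T)^{-\kappa_r}\big]>0.$$
*The selector may depend on $\mu$ and $Q$. For $r=1$, the lower limit equals one.*

Appendix A.2 derives this from Theorem 1 by adding an undetectable perturbation that changes which $h_j$ is best. Sparse perturbations of this kind are used in [1, 2]. We hide ours by moment matching, as in [4, 11].

**Corollary 1.** *Suppose Assumptions 1 and 4 hold and $1\le r<2$. For every finite $c$,*
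$$\sup_{m^\star\in\mathcal M}\mathbb P\big[\mathcal L_r(\hat h_{\rm CV})>c\,\mathcal L_r^*+(\log T)^{-4\alpha-6}\big]\longrightarrow1.$$

Cross-validation therefore fails even in a model where the conditional mean determines the conditional law. See Appendix A.3.

### 3.3 A selector attaining the bound

**Theorem 3.** *Suppose Assumptions 1–3 hold. There is a selector $\hat h$, depending only on the data, the kernels, the grid and $r$, such that for every $c>\mathfrak c_r$,*
$$\sup_{m^\star\in\mathcal M}\mathbb P\big[\mathcal L_r(\hat h)>c\,\mathcal L_r^*+T^{-1/20}\big]\longrightarrow0.$$

The selector, given in Appendix A.4, uses neither $Q$ nor the law of the covariates. Under Assumptions 1 and 4 and for $r<2$, Theorems 2 and 3 show that the infimum of the attainable factors is exactly $\mathfrak c_r$. This holds for every remainder between $T^{-1/20}$ and $(\log T)^{-\kappa_r}$. For $r=2$, every factor above one is attained.

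## 4 Conclusion

For Gaussian curves and averaged $W_r$ loss with $1\le r\le2$, uniform asymptotic optimality of a data-driven NW bandwidth is possible exactly when $r=2$. In $W_1$, the main distance of [16], the best factor is 3, and least-squares cross-validation has no finite factor.

As usual in minimax bounds, the least favourable regression functions depend on $T$. Their errors are of the order of a high power of $1/\log T$. We have not determined the best factor for a fixed regression function, the smallest admissible $\kappa_r$, or the optimal factor for $r>2$.

## Appendix A. Proofs of the main results

We use five auxiliary propositions, proved in Appendix B.

**Proposition 2.** *Let $e_1,\dots,e_T$ be independent and uniformly sub-Gaussian. Let $\omega$ be a probability vector with largest entry $\omega^*$. For every $A>0$ and large $T$, with probability at least $1-T^{-A}$,*
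$$\Big|\sum_a\omega_a(e_a-\mathbb Ee_a)\Big|\lesssim\sqrt{\omega^*\log T},\qquad W_r^r\Big(\sum_a\omega_a\delta_{e_a},\sum_a\omega_a\mathrm{Law}(e_a)\Big)\lesssim(\log T)^3\sqrt{\omega^*}.$$

**Proposition 3.** *Under Assumptions 1 and 4, there are positive constants $c_1,C_1,l_*$ and a decreasing sequence $s_l\asymp l^{-(\alpha-1)/2}$ with the following property. For large $T$ and integers $l_*\le l\le\log T$, there are functions $u_l:\mathscr H\to[0,1]$, nonincreasing in $l$, with $\mathrm{Lip}(u_l)\lesssim(\log T)^{\alpha-1}$. For each $t$ and $l$, with probability at least $1-e^{-c_1l}$:*

*(i) $u_l(X_t)=0$;*

*(ii) $\sum_a\omega_{ta}(h)\mathbf 1\{u_l(X_a)<1\}\le e^{-c_1l}$ for all $h\le s_l$;*

*(iii) if $C_1l\le\frac12\log T$, then for all $h\in[s_l/2,1]$ the window is nonempty and $\max_a\omega_{ta}(h)\le e^{C_1l}/T$.*

**Proposition 4.** *Let $U_1,\dots,U_n$, $n\ge2$, be independent random functions on a probability space $S$, with mean functions $\bar U_1,\dots,\bar U_n$. Let $f^1,\dots,f^N$ be deterministic $n$-tuples of functions on $S$. Suppose all these functions are bounded by $M$, and write $\|f\|_r^r=n^{-1}\sum_t\int_S|f_t|^r$. There is a rule $\hat j$, based on $U$, the candidates and $M$, such that with probability at least $1-1/n$,*
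$$\|f^{\hat j}-\bar U\|_r\le\mathfrak c_r\min_j\|f^j-\bar U\|_r+CM\big(\log(Nn)/n\big)^{1/(4r)}.$$

**Proposition 5.** *Let $r>1$ and let $Q$ satisfy Assumption 3. For centred laws $\nu$ on $[-4,4]$, we have $W_r(Q*\nu,Q)=o(s)$ uniformly as $s=(\int|z|^rd\nu)^{1/r}\to0$.*

**Proposition 6.** *Under Assumptions 1–3, $\mathcal L_r^*\to0$ in probability, uniformly over $\mathcal M$.*

### A.1 Proof of Theorem 1

We prove the theorem for responses $Y_t=m_T^\circ(X_t)+e_t$ with slightly more general errors, as needed in A.2. Given the covariates, the $e_t$ are independent, centred and uniformly sub-Gaussian, and they satisfy, uniformly,
$$\max_tW_r\big(\mathrm{Law}(e_t\mid X_1,\dots,X_T),\mathcal N(0,1)\big)=o(\eta).\tag{3}$$

*Step 1. Construction.* Put $F=\max_j\|f_j\|_\infty$. Let $E\subset\{\|x\|\ge2\}$ be a ball with $0<\mu(E)\le\delta$. Choose a bounded Lipschitz function $\Gamma\ge0$ that vanishes off $E$ and has $\int\Gamma\,d\mu=F+3+1/\delta$.

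Fix an integer $l_0$ so large that $\epsilon=e^{-c_1l_0/2}$ and $b_0=s_{l_0}$ satisfy
$$\epsilon\le\delta/2,\qquad\|\Gamma\|_\infty\sqrt\epsilon\le\delta/4,\qquad b_0\le1,\qquad\mathrm{Lip}(\Gamma)\,b_0\le1.$$

Let $J=3n+1$ and $l_j=D^{j-1}\lfloor\beta\log T\rfloor$ for $1\le j\le J$. The integer $D\ge4C_1/c_1$ is so large that $s_{Dl}\le s_l/2$ for all $l$. The constant $\beta>0$ is so small that $\max(1,C_1)\,l_J\le\frac12\log T$. For $1\le j\le J$, choose $b_j\in\mathcal G_T\cap[s_{l_j}/2,s_{l_j}]$. Then $b_0\ge b_1\ge\dots\ge b_J$ for large $T$.

Put $v_j=u_{l_j}$ for $0\le j\le J$, and $v_{J+1}=0$. Define the profiles
$$p_0=\Gamma,\qquad(p_{3i-2},p_{3i-1},p_{3i})=(f_i+\Gamma,\ f_i,\ f_i+\Gamma),\qquad p_J\equiv(\log T)^{-\alpha}/\eta.$$
With $g(x)=(1-8\|x\|/b_0)_+$ and a constant $\Lambda>0$ to be fixed in Step 5, set
$$G=\Lambda g+\sum_{j=0}^J(v_j-v_{j+1})p_j,\qquad m_T^\circ=\eta G,\qquad h_i=b_{3i-1}.$$
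We have $G\ge-F$ and $\|m_T^\circ\|_\infty+\mathrm{Lip}(m_T^\circ)\lesssim1/\log T$.

*Step 2. What the estimator sees.* Call $t$ *$l$-typical* if (i)–(iii) of Proposition 3 hold. By Markov's inequality, with probability at least $1-\epsilon-o(1)$, the proportion of indices that are not $l_j$-typical is at most $e^{-c_1l_j/2}$ for every $0\le j\le J$. We work on this event. With high probability we also have $\max_t|e_t|\le\log T$, and Proposition 2 holds for all nonempty windows with $h\in\mathcal G_T$.

Call $t$ *regular* if it is $l_j$-typical for all $1\le j\le J$. The other indices have proportion $O(T^{-c'})$, so they contribute $o(\eta)$ to every norm in the theorem.

For regular $t$ and $h\ge b_J$, all weights are at most $T^{-1/2}$. Proposition 2, (3) and convexity of $W_r^r$ give $W_r(\sum_a\omega_{ta}\delta_{e_a},\mathcal N(0,1))=o(\eta)$ uniformly. Hence, for every real $y$,
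$$W_r(\hat\pi_{t,h},\mathcal N(\eta y,1))\le\eta\Big(\sum_a\omega_{ta}|G(X_a)-y|^r\Big)^{1/r}+o(\eta).\tag{4}$$
Comparing means also gives
$$W_1(\hat\pi_{t,h},\mathsf N_t(0))\ge\eta\Big(\sum_a\omega_{ta}G(X_a)-G(X_t)\Big)-o(\eta).\tag{5}$$

Let $t$ be regular and $1\le j\le J$. If $h\le b_j$, the set $\{v_j<1\}$ has weight $O(T^{-c'})$ by (ii). If $h\ge b_j$, then by (iii) and the count of atypical indices, $\{v_{j+1}>0\}$ has weight at most $e^{C_1l_j-c_1Dl_j/2}=O(T^{-c'})$.

Consequently, for $b_{j+1}\le h\le b_j$ with $1\le j<J$, all but $O(T^{-c'})$ of the weight lies where
$$G=\Lambda g+(1-v_{j+1})p_j+v_{j+1}p_{j+1}.\tag{6}$$
At $h=b_j$ we may also require $v_{j+1}=0$. For $j=0$, formula (6) holds outside a set of weight at most $\epsilon$, provided $t$ is also $l_0$-typical. Finally, $G(X_t)=\Lambda g(X_t)+(v_0\Gamma)(X_t)$ for regular $t$.

*Step 3. Bandwidths that imitate a candidate.* Let $b_{j+1}\le h\le b_j$ with $j\in\{3i-2,3i-1\}$. Let $t$ be regular with $X_t\notin E$. In its window, (6) equals $\Lambda g(X_t)+f_i(X_t)+O(h)$. When $h=h_i$, this is true for every regular $t$.

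Since $h\to0$ and $\|G\|_\infty$ is polylogarithmic, (4) yields
$$W_r(\hat\pi_{t,h},\mathsf N_t(f_i))\le\eta\,(v_0\Gamma)(X_t)+o(\eta).$$
Moreover $\|(v_0\Gamma)(X_t)\|_{r,T}\le\|\Gamma\|_\infty\sqrt\epsilon\le\delta/4$. This proves (a), and the second alternative of (b) for these bandwidths.

*Step 4. The other bandwidths in $[b_J,b_0]$.* Here both profiles in (6) are at least $\Gamma-F$. If $t$ is regular and $l_0$-typical and $X_t\in E$, then $G(X_t)=0$ and
$$\sum_a\omega_{ta}G(X_a)\ge\Gamma(X_t)-1-\epsilon\|\Gamma\|_\infty-F.$$
Sum (5) over these indices and apply the law of large numbers to $\Gamma(X_t)$. This gives
$$\|W_1(\hat\pi_{t,h},\mathsf N_t(0))\|_{1,T}\ge\eta\Big(\int\Gamma\,d\mu-1-F-2\epsilon\|\Gamma\|_\infty-o(1)\Big)\ge\eta/\delta.$$

*Step 5. Large bandwidths, $h\ge b_0$.* Consider regular $t$ with $b_0/8\le\|X_t\|\le b_0/4$, so that $G(X_t)=0$. Since $\mu$ has full support, the proportion of these indices is bounded below with high probability.

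Every $a$ with $\|X_a\|\le b_0/16$ and $|a-t|\le c'Tb_0$ has $g(X_a)\ge1/2$, and its kernel product is bounded below. By Hoeffding's inequality, with high probability there are $\gtrsim T$ such $a$ for every $t$. The kernel products sum to $O(T)$. Thus $\sum_a\omega_{ta}G(X_a)\ge c'\Lambda-F$, with $c'$ independent of $\Lambda$. For large $\Lambda$, (5) gives the first alternative of (b).

*Step 6. Small bandwidths, $h\le b_J$.* Let $t$ be regular. A law with an atom of mass $w$ is at $W_1$ distance at least $w^2/4$ from any law with density bounded by one. Therefore, if the window is empty or some weight exceeds $(\log T)^{-2\alpha-2}$,
$$W_1(\hat\pi_{t,h},\mathsf N_t(0))\ge\tfrac14(\log T)^{-4\alpha-4}.$$
Otherwise, Proposition 2 gives $\sum_a\omega_{ta}e_a=o((\log T)^{-\alpha})$. Almost all the weight lies on $\{v_J=1\}$, where $m_T^\circ\ge(\log T)^{-\alpha}$, whereas $m_T^\circ(X_t)=O(\eta)$. Comparing means gives the same lower bound. Since $\kappa\ge4\alpha+5$, the first alternative of (b) holds for large $T$. ∎

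### A.2 Proof of Theorem 2

Fix real numbers $\beta_l$ and centred compactly supported laws $\nu_l$, for $l\in\mathbb Z/n$. Put
$$\mathsf d_s=\Big(\frac1n\sum_l\int|z-\beta_{l+s}|^r\,d\nu_l(z)\Big)^{1/r}.$$
Let $\eta=(\log T)^{1-\kappa_r}$, $R=(\log T)^{5/(2-r)}$ and $k=\lceil\log T\rceil$.

*Step 1. Matching moments.* Let $p$ be a polynomial of degree at most $k$ with $|p(z)|\le1+|z|^r$ on $[-R,R]$. Markov's polynomial inequality, applied twice, gives $|p''|\le k^4R^{-2}(1+R^r)=o(1)$ on this interval. Since $\nu_l$ is centred, $\int p\,d\nu_l-p(0)=o(1)$ uniformly in $p$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma_l$ on $[-R,R]$ that has the same moments of orders $0,\dots,k$ as $\nu_l-\delta_0$ and satisfies $\int(1+|z|^r)\,d|\sigma_l|=o(1)$. Let $\tau$ be the sum of all the $|\sigma_l|$ and their reflections. Define the probability laws
$$\nu_l'=\frac{\nu_l-\sigma_l+\tau}{1+\tau(\mathbb R)},\qquad\nu_*=\frac{\delta_0+\tau}{1+\tau(\mathbb R)}.$$
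They have the same first $k$ moments. The law $\nu_*$ is symmetric, $\int|z|^rd\nu_*=o(1)$, and $\int(1+|z|^r)\,d|\nu_l'-\nu_l|=o(1)$.

*Step 2. The priors.* Cut $\mathscr H$ along the first coordinate into slabs $S_l$, $l\in\mathbb Z/n$, of measure $1/n$. Let $f_j$ be Lipschitz, bounded by $\max_l|\beta_l|$, and within $\delta$ in $L_r(\mu)$ of $\sum_l\beta_{l+j}\mathbf 1_{S_l}$. Apply Theorem 1 to these functions.

Subdivide the slabs according to the signs of the next $\lceil3\log_2T\rceil$ coordinates. With probability at least $1-1/T$, the covariates occupy distinct cells.

Let $\partial$ be the union of the bounding hyperplanes. Put $w=(\log T)^{-\alpha/2-2}$ and $\chi(x)=\min(1,\mathrm{dist}(x,\partial)/w)$. Then
$$\mu(\chi<1)\lesssim w(\log T)^{1+\alpha/2}\to0.$$

Under prior $i$, give each cell in $S_l$ an independent value $Z_{\rm cell}\sim\nu'_{l+i}$, and set
$$m^\star=m_T^\circ+\eta z,\qquad z(x)=\chi(x)Z_{\mathrm{cell}(x)}.$$
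The function $z$ vanishes on cell boundaries, so $\mathrm{Lip}(\eta z)\le\eta R/w\to0$. Hence $m^\star\in\mathcal M$ for large $T$. Write $\mathbb P_i$ for the joint law of $m^\star$ and the data.

*Step 3. Indistinguishability.* Let $\mathbb P_*$ be the law of data with
$$Y_t=m_T^\circ(X_t)+\varepsilon_t+\eta\chi(X_t)Z_t^*,$$
where the $Z_t^*\sim\nu_*$ are independent of each other and of everything else. These errors satisfy (3). Thus the event $\Omega$ that (a) and (b) hold has $\mathbb P_*(\Omega)\ge1-\delta$. This event depends only on the data.

Suppose two laws on $[-a,a]$, $a\le1/2$, share their first $k$ moments. Expand the Gaussian likelihood ratio as $\sum_jH_j(y)u^j/j!$, and use $\mathbb E|H_j(\varepsilon_1)|\le\sqrt{j!}$ for the Hermite polynomials. This bounds the total variation distance between their convolutions with $\mathcal N(0,1)$ by $4a^{k+1}$.

Apply this bound with $a=\eta R\le1/\log T$, conditionally on covariates that lie in distinct cells. The laws of the data under $\mathbb P_i$ and $\mathbb P_*$ are then within $1/T+4Ta^{k+1}=o(1)$ in total variation.

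*Step 4. The losses.* On $\Omega$, let $\hat j$ be an index that (b) associates with $\hat h$. If only the first alternative holds, choose $\hat j$ arbitrarily.

Under $\mathbb P_i$, the pairs $(X_t,z(X_t))$ can be coupled with an i.i.d. sequence, apart from the event that two covariates share a cell. The values $z(X_t)$ are bounded by $R$ and have bounded conditional $r$th moments. By Chebyshev's inequality, with high probability,
$$\|z(X_t)-f_j(X_t)\|_{r,T}=\mathsf d_{j-i}+O(\sqrt\delta)\quad\text{for all }j.$$
The same holds with the factor $\mathbf 1_{X_t\notin E}$ inserted, and $\|z(X_t)\|_{1,T}=O(1)$. The implied constants do not depend on $\delta$.

We have $\pi_t^\star=\mathsf N_t(z)$ and $W_r(\mathsf N_t(z),\mathsf N_t(f_j))=\eta|z-f_j|(X_t)$. For small $\delta$, the triangle inequality therefore gives
$$\mathcal L_r(\hat h)\ge\eta\,(\mathsf d_{\hat j-i}-C\sqrt\delta),\qquad\mathcal L_r^*\le\eta\,(\min_s\mathsf d_s+C\sqrt\delta)\tag{7}$$
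on $\Omega$, outside an event of $\mathbb P_i$-probability $o(1)$. Under the first alternative of (b), the first bound follows from $\mathcal L_r(\hat h)\ge\eta(1/\delta-C)$.

*Step 5. Conclusion.* We may assume $c\ge0$. By Definition 1, the $\beta_l$ and $\nu_l$ can be chosen with $\mathsf d_0>c\,\mathsf d_1$. Some $i$ has $\mathbb P_*(\Omega,\hat j=i)\ge(1-\delta)/n$. For small $\delta$, Step 3 and (7) show that
$$\mathcal L_r(\hat h)-c\,\mathcal L_r^*\ge c'\eta\gg(\log T)^{-\kappa_r}$$
with $\mathbb P_i$-probability at least $(1-\delta)/n-o(1)$, uniformly over selectors. The supremum over $\mathcal M$ is at least this prior average.

For $r=1$, take instead $\beta_0=n$, and let $\nu_0$ be the law of $n(1-B/p)$ with $B\sim\mathrm{Bernoulli}(p)$. For $l\ne0$, put $\beta_l=0$ and $\nu_l=\delta_0$. Then $\mathsf d_0=1$ and $\mathsf d_s=3-2p$ for $s\ne0$. Choose $p$ with $3-2p>c$. Some $i$ has $\mathbb P_*(\Omega,\hat j\ne i)\ge1-\delta-1/n$. Apply (7), then let $\delta\to0$ and $n\to\infty$. ∎

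### A.3 Proof of Corollary 1

We may assume $c\ge1$. Since $r<2$, there is a bounded Lipschitz $f_1$ with $\|f_1\|_{L_r(\mu)}\le1/(8c)$ and $\|f_1\|_{L_2(\mu)}\ge3$. Let $f_2\equiv1$. Apply Theorem 1 with exponent 2, $\kappa=4\alpha+5$ and small $\delta$. On its event, with high probability, $\mathcal L_r^*\le\mathcal L_r(h_1)\le\eta/(4c)$.

The cross-validation criterion equals
$$\|\varepsilon_t\|_{2,T}^2+\|\hat m_{t,h}-m_t\|_{2,T}^2-\frac2T\sum_t\varepsilon_t(\hat m_{t,h}-m_t).$$
Given the covariates, the last term is a centred Gaussian polynomial of degree at most two. Its variance is $O(1/T)$, because $\omega_{tt}=0$ and $\sum_{t,a}\omega_{ta}^2\le T$. Such polynomials have exponential tails. So with high probability this term is $O(T^{-1/2}\log T)=o(\eta^2)$, uniformly over $\mathcal G_T$.

At $h_2$, the middle term is at most $2\eta^2$. At any $h$ satisfying the second alternative of (b) with $j=1$, it is at least $4\eta^2$. Hence $\hat h_{\rm CV}$ satisfies either the first alternative, or the second with $j=2$. In both cases $\mathcal L_r(\hat h_{\rm CV})\ge\eta/2$. As $\delta$ can be arbitrarily small, the claim follows. ∎

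### A.4 Proof of Theorem 3

Let $M=\log T$ and $n=\lfloor\sqrt T\rfloor$. Write $\Delta$ for any quantity of the form $CT^{-1/16}(\log T)^C$. All statements below hold with high probability, uniformly over $\mathcal M$.

The selector first clips the responses to $[-M,M]$. With high probability this changes no observation. It changes each conditional law by $O(1/T)$ in $W_r$, which we absorb into $\Delta$.

*Step 1. Validation sets.* Draw disjoint uniformly random sets $V_1,V_2\subset\{1,\dots,T\}$ of size $n$, and put $V=V_1\cup V_2$. Obtain $\pi'_{t,h}$ from $\hat\pi_{t,h}$ by replacing $Y_a$ with zero for $a\in V$. Retain the bandwidths for which
$$w_h:=\frac1n\sum_{t,a\in V}\omega_{ta}(h)\le T^{-1/4}.$$
If none is retained, return any bandwidth. A minimizer $h^*$ of $\mathcal L_r$ does not depend on $V$. So $\mathbb Ew_{h^*}\le4n/T$, and $h^*$ is retained.

Define $\mathcal L^{(i)}(h)^r=n^{-1}\sum_{t\in V_i}W_r^r(\pi'_{t,h},\pi_t^\star)$. Replacing $\pi'$ by $\hat\pi$ changes $\mathcal L^{(i)}(h)$ by at most $Mw_h^{1/r}$. Hoeffding's inequality for sampling without replacement, applied given the data, then yields
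$$|\mathcal L^{(i)}(h)-\mathcal L_r(h)|\le\Delta\quad\text{for }i=1,2\text{ and all retained }h.\tag{8}$$

Now condition on the covariates, on $V_1,V_2$, and on the responses outside $V$. The retained set and the $\pi'_{t,h}$ are then fixed, and the responses in $V$ are independent.

*Step 2. The case $r=1$.* Apply Proposition 4 on $V_1$, with $S=[-M,M]$ under normalized Lebesgue measure and $U_t=\mathbf 1\{Y_t\le\cdot\}$. The candidates are the distribution functions of the retained $\pi'_{t,h}$. With (8), this gives $\mathcal L_1(\hat h)\le3\mathcal L_1^*+\Delta$.

*Step 3. Estimating $Q$ when $r>1$.* Let $m'_{t,h}$ be the mean of $\pi'_{t,h}$, clipped to $[-1,1]$. Then $|m'_{t,h}-m_t|\le W_r(\pi'_{t,h},\pi_t^\star)$. Apply Proposition 4 on $V_1$ with $S$ a point and $U_t=Y_t$. It selects $\tilde h$ for which the errors $m_t-m'_{t,\tilde h}$ have empirical $L_r$ norm at most $3\mathcal L_r^*+\Delta$ on $V_1$.

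Let $\nu$ be the empirical law of these errors, and let $\tilde Q$ be the empirical law of the residuals $Y_t-m'_{t,\tilde h}$, $t\in V_1$. Recentre both to have mean zero. Proposition 2, with a union bound over $h$, gives $W_r(\tilde Q,Q*\nu)\le\Delta$, because recentring at most doubles a $W_r$ distance.

The law $\nu$ is supported in $[-4,4]$ and has $L_r$ norm at most $6\mathcal L_r^*+\Delta$. Propositions 5 and 6 give
$$W_r(\tilde Q,Q)\le o_{\mathbb P}(1)\,\mathcal L_r^*+\Delta.\tag{9}$$

*Step 4. Selection when $r>1$.* Condition also on the responses in $V_1$. Apply Proposition 4 on $V_2$, with $S=(0,1)$ and $U_t=Y_t+\tilde Q^{-1}$, where $\tilde Q^{-1}$ is the quantile function. The candidates are the quantile functions of the retained $\pi'_{t,h}$.

Up to the clipping error, the mean of $U_t$ is $m_t+\tilde Q^{-1}$. This is at $L_r$ distance $W_r(\tilde Q,Q)$ from the quantile function of $\pi_t^\star$. Hence
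$$\mathcal L^{(2)}(\hat h)\le\mathfrak c_r\mathcal L^{(2)}(h^*)+4W_r(\tilde Q,Q)+\Delta.$$
Combining this with (8) and (9) proves the theorem. ∎

## Appendix B. Proofs of Propositions 1–6

### B.1 Proof of Proposition 1

Over real or complex scalars, the map (2) has norm at most 3 on $L_1$ and is an isometry on $L_2$. The Riesz–Thorin theorem gives $\mathfrak c_r\le3^{2/r-1}$.

For the lower bounds, take $n=2$, $(\beta_1,\beta_2)=(-1,1)$ and $Z_1=-Z_2=1-B/p$, with $B\sim\mathrm{Bernoulli}(p)$. Then
$$\mathfrak c_r^r\ge2^r(1-p)p^{r-1}+|1-2p|^r.$$
At $p=1/4$ the right side equals $2^{2-r}$. For $r=1$ it tends to 3 as $p\to0$. ∎

### B.2 Proof of Proposition 2

Since $\sum_a\omega_a^2\le\omega^*$, the first bound is the sub-Gaussian tail inequality.

For the second, clip the variables at $\pm M$ with $M=\log T$. Both the probability of changing a variable and the change in its law are smaller than any power of $T$, while $\omega^*\ge1/T$. On $[-M,M]$ we have $W_r^r\le(2M)^{r-1}W_1$. Integrating the standard deviation of the weighted distribution function gives $\mathbb EW_1\le2M\sqrt{\omega^*}$. Changing $e_a$ changes $W_1$ by at most $2M\omega_a$, so the bounded differences inequality completes the proof. ∎

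### B.3 Proof of Proposition 3

Write $\xi_i(x)=\langle x,\varphi_i\rangle/\sqrt{\lambda_i}$ and $q_k(x)=k^{-1}\sum_{k<i\le2k}\xi_i(x)^2$. Throughout, $k$ exceeds a large constant.

*Step 1. A tilted law.* Put $\theta=k^\alpha$ and
$$\mu_x(dz)=N(x)^{-1}e^{-\theta\|z-x\|^2/2}\mu(dz),\qquad\vartheta_i=\frac{\theta\lambda_i}{1+\theta\lambda_i},$$
where $N(x)$ is the normalizing constant. Under $\mathbb Q=\mu(dx)\mu_x(dz)$, the coordinate pairs are independent, and
$$\xi_i(z)=\vartheta_i\xi_i(x)+\sqrt{1-\vartheta_i}\,\xi_i'$$
with independent standard normal $\xi_i'$.

For $k<i\le2k$ we have $\theta\lambda_i\asymp1$. So $\mathrm{Var}\,\xi_i(z)=1-\vartheta_i(1-\vartheta_i)\le1-3d$ for a constant $d>0$. Bernstein's inequality gives a constant $c_2>0$ with
$$\mathbb Q[q_k(z)>1-2d]\le e^{-4c_2k}.$$

Next, $\theta\|z-x\|^2$ is a sum of independent $\chi_1^2$ variables with coefficients $\vartheta_i(2-\vartheta_i)\le1$. These coefficients sum to $\Sigma_k\asymp k$. Fix $\gamma\in(0,1)$ so small that $((1+\gamma)^3-1+\gamma)\Sigma_k\le2c_2k$ for all $k$. By Bernstein's inequality, the shell
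$$\big|\theta\|z-x\|^2-\Sigma_k\big|\le\gamma\Sigma_k$$
has $\mathbb Q$-probability at least $1-e^{-c'k}$.

Finally,
$$-2\log N(x)=\sum_i\log(1+\theta\lambda_i)+\sum_i\vartheta_i\xi_i(x)^2,$$
which is $O(k)$ outside a set of measure $e^{-c'k}$.

*Step 2. From the tilted law to balls.* By Markov's inequality, for $x$ outside an exceptional set of measure $e^{-c'k}$, we have
$$\mu_x(\text{shell})\ge\tfrac12,\qquad\mu_x(q_k>1-2d)\le e^{-2c_2k},\qquad N(x)\ge e^{-Ck}.$$
Put $\rho_k^2=(1+\gamma)\Sigma_k/\theta$. Undoing the tilt gives
$$p_x:=\mu(B(x,\rho_k))\ge\tfrac12N(x)e^{(1-\gamma)\Sigma_k/2}\ge e^{-Ck}\tag{10}$$
and
$$\mu\big(B(x,(1+\gamma)\rho_k)\cap\{q_k>1-2d\}\big)\le N(x)e^{(1+\gamma)^3\Sigma_k/2-2c_2k}\le2e^{-c_2k}p_x.\tag{11}$$

The sequence $\Sigma_k$ increases, while $\Sigma_k/\theta=\sum_i\lambda_i(1-\vartheta_i)(2-\vartheta_i)$ decreases. Thus $\rho_k$ decreases, $\rho_{k+1}/\rho_k\to1$, and $\rho_k\asymp k^{-(\alpha-1)/2}$. Set $s_k=(1+\gamma/2)\rho_k$. Then $s_{k-1}\le(1+\gamma)\rho_k$ for large $k$.

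*Step 3. The functions $u_l$.* Let $k_T=\lceil\log^2T\rceil$. Choose a Lipschitz $\varrho:\mathbb R\to[0,1]$ equal to one below $\sqrt{1-2d}$ and to zero above $\sqrt{1-d}$. Define
$$u_l=\max_{l\le k\le k_T}\varrho(\sqrt{q_k}).$$
The Lipschitz bound follows from $\mathrm{Lip}(\sqrt{q_k})\lesssim k^{(\alpha-1)/2}$. Since $\mu(q_k<1-d)\le e^{-c'k}$, a union bound gives (i).

*Step 4. The empirical weights.* Let $k\le k_T$ and condition on a nonexceptional value $X_t=x$. Among the indices $a\ne t$, let $N^+$ count those with $X_a$ in the set in (11). Let $N^-$ count those with $X_a\in B(x,\rho_k)$ and $|a-t|\le c'T\rho_k$.

Then $\mathbb EN^+\le2Tp_xe^{-c_2k}$, and $N^-$ is binomial with mean $\gtrsim T\rho_kp_x$. For every $h\ge s_k$, the indices counted by $N^-$ have kernel products bounded below. So, simultaneously for $h\in[s_k,s_{k-1}]$, the weight of $\{q_k>1-2d\}$ is at most $CN^+/N^-$, and it is zero if $N^+=0$. There are two cases.

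- If $Tp_x\le e^{c_2k/2}$, then $N^+=0$ except with probability $2e^{-c_2k/2}$.
- Otherwise, the inequalities of Markov and Chebyshev give $N^+\le Tp_xe^{-c_2k/2}$ and $N^-\gtrsim T\rho_kp_x$, except with probability $e^{-c'k}$.

In both cases the weight is at most $e^{-c'k}$. A union bound over $l<k\le k_T$ proves (ii) for $h\ge s_{k_T}$.

By (11) and the bound on $\mu(q_k<1-d)$, we also have $\mathbb P[\|X_a-X_t\|\le s_{k_T}]\le e^{-c'k_T}$. The window is therefore empty for all smaller $h$, except with probability $Te^{-c'k_T}$. This completes (ii).

For (iii), take $k=D_0l$, where the fixed integer $D_0$ ensures $s_k\le s_l/2$. By (10), for a large enough $C_1$, the event $N^-\ge\frac12\mathbb EN^-$ implies $\max_a\omega_{ta}(h)\le C/N^-\le e^{C_1l}/T$ for all $h\ge s_l/2$. If $C_1l\le\frac12\log T$, then $\mathbb EN^-\gtrsim\sqrt T$. The event then fails with probability $O(T^{-1/2})=O(e^{-C_1l})$.

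Decreasing $c_1$ and increasing $l_*$ absorbs the constant factors. ∎

### B.4 Proof of Proposition 4

By scaling, assume $M=1$.

*Step 1. A pointwise inequality.* We use Rockafellar's construction of a potential from cyclic inequalities [15]. Put
$$\phi_{b',b}(z)=|z-b'|^r-\mathfrak c_r^r|z-b|^r,\qquad\psi(b',b)=\sup_Z\mathbb E\,\phi_{b',b}(Z),$$
where $Z$ ranges over bounded centred variables. By (1), the sum of $\psi$ along any cycle is at most zero.

Let $\Phi(b)$ be the supremum of the sums of $\psi$ along finite chains from $b$ to $0$. Closing the chain, and taking $Z=0$, shows that
$$|b|^r\le\psi(b,0)\le\Phi(b)\le-\psi(0,b)\le\mathfrak c_r^r|b|^r.$$
By homogeneity and symmetry, $\Phi(b)=A|b|^r$ for some $A\ge1$. Concatenating chains gives $\psi(b',b)\le\Phi(b')-\Phi(b)$.

Write $\tilde\phi=\phi_{b',b}-\Phi(b')+\Phi(b)$. Testing centred two-point laws shows that
$$\mathsf s(b',b):=\sup_{z>0}\frac{\tilde\phi(z)}z\le\inf_{z<0}\frac{\tilde\phi(z)}z.$$
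Therefore, for every real $z$,
$$|z-b'|^r\le\mathfrak c_r^r|z-b|^r+A(|b'|^r-|b|^r)+\mathsf s(b',b)\,z.\tag{12}$$
The function $\mathsf s$ is measurable and lies between $\tilde\phi(1)$ and $-\tilde\phi(-1)$. So it is bounded on $[-2,2]^2$ by a constant $\Theta\ge1$.

*Step 2. Calibration.* The following iteration is the one used for multicalibration [9]. Put $\epsilon=(\log(Nn)/n)^{1/4}$, which we may assume is at most one. Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|_2$. For an $n$-tuple $g$ bounded by one, write $\mathsf s^{ij}(g)=\mathsf s(f^i-g,f^j-g)/\Theta$.

Start from $g=0$. While some pair satisfies $\langle\mathsf s^{ij}(g),U-g\rangle>\epsilon$, replace $g$ by $g+\epsilon\,\mathsf s^{ij}(g)$, clipped to $[-1,1]$. Each update reduces $\|U-g\|_2^2$ by at least $\epsilon^2$, so there are at most $\epsilon^{-2}$ updates.

The final $g$ is determined by the sequence of pairs used. It therefore belongs to a deterministic set of size at most $(N^2+1)^{1/\epsilon^2}$. Hoeffding's inequality and a union bound give, with probability at least $1-1/n$,
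$$\max_{i,j}|\langle\mathsf s^{ij}(g),U-\bar U\rangle|\le C\sqrt{\frac{\log(Nn)}{n\epsilon^2}}=C\epsilon.$$
On this event, $\langle\mathsf s^{ij}(g),\bar U-g\rangle\le C\epsilon$ for all $i,j$.

*Step 3. Selection.* Let $\hat j$ minimize $\|f^j-g\|_r$. Integrate (12) with $z=\bar U-g$, $b'=f^{\hat j}-g$ and $b=f^j-g$. The term with $A$ is nonpositive, so
$$\|f^{\hat j}-\bar U\|_r^r\le\mathfrak c_r^r\|f^j-\bar U\|_r^r+C\epsilon$$
for every $j$. Taking $r$th roots proves the claim. ∎

### B.5 Proof of Proposition 5

Let $q$ be the density of $Q$, and let $Z\sim\nu$ be independent of $\varepsilon\sim Q$. For $v\in[0,1]$, the distribution function $F_v(y)$ of $\varepsilon+vZ$ is $C^1$ in $(v,y)$, with positive derivative in $y$. Implicit differentiation gives $\partial_vF_v^{-1}=w_v\circ F_v^{-1}$, where
$$w_v(y)=\frac{\mathbb E[Zq(y-vZ)]}{\mathbb E\,q(y-vZ)}=\mathbb E[Z\mid\varepsilon+vZ=y].$$
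By Minkowski's inequality, $W_r^r(Q*\nu,Q)\le\sup_v\mathbb E|w_v(\varepsilon+vZ)|^r$.

Fix $R>4$, and let $r'<\infty$ be the exponent conjugate to $r$. For $|y|\le R$, the denominator of $w_v$ is bounded below. Since $\mathbb EZ=0$, Hölder's inequality gives
$$|w_v(y)|\le C_R\,s\,\|q(y-vZ)-q(y)\|_{L_{r'}}.$$
This is $o(s)$ uniformly, because $Z\to0$ in probability and $q$ is uniformly continuous on $[-R-4,R+4]$.

By Jensen's inequality, the region $|y|>R$ contributes at most $s^r\,\mathbb P[|\varepsilon|>R-4]$. Let $s\to0$ and then $R\to\infty$. ∎

### B.6 Proof of Proposition 6

Fix $h,\delta\in(0,1/2)$. By Assumption 2, there is a finite set of times $u$ such that, for large $T$, each $X_{t,T}$ is within $h/8$ of $X_t(u)$ for the nearest $u$, with probability at least $1-\delta$. By separability and stationarity, finitely many balls of radius $h/8$ carry mass at least $1-\delta$ under the law of each such $X_t(u)$. Hence finitely many disjoint sets of diameter at most $h/2$ contain each $X_{t,T}$ with probability at least $1-2\delta$.

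Take products of these sets with intervals of rescaled time of length $c'h$. This gives a fixed finite family of cells. The cells with at most $\sqrt T$ observations contain $o(T)$ observations in total.

Use a grid bandwidth $h'\in[h,2h]$. An index in any other cell has all its weights $O(T^{-1/2})$. By Proposition 2 and the Lipschitz property of $m^\star$, with high probability all such indices satisfy $W_r(\hat\pi_{t,h'},\pi_t^\star)\le Ch+o(1)$.

For every $t$, the conditional expectation of $W_r^r(\hat\pi_{t,h'},\pi_t^\star)$ given the covariates is bounded. The remaining indices therefore contribute at most $C\delta+o(1)$ to $\mathbb E\,\mathcal L_r(h')^r$. Let $h,\delta\to0$. ∎
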